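# The exact tradeoff between memorization and robustness in fully-trained two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how robust a two-layer ReLU network with free weights and biases can be while memorizing noisy labels. Robustness is measured by the Sobolev seminorm $\mathfrak S$, the root mean square of the input gradient. Take $n=d^{\alpha+o(1)}$ uniform points on the sphere in $\mathbb R^d$ and width $k\sim 2\beta n\log d/d$. We prove that the least value of $\mathfrak S^2$ among interpolators is $d^{\alpha-\kappa+o(1)}$, where $\kappa\ge\beta$ solves $\kappa-\beta-\beta\log(\kappa/\beta)=\alpha-1$. Thus (i) robustness has a sharp phase transition, at $\beta(1+\log(\alpha/\beta))=1$, and (ii) learning the features saves a factor of order $d/\log d$ in size over any linearized model. Moreover, (iii) the law extends to every level of training error and to all larger widths $k=o(n)$. The lower bound rests on a new inequality between the output weights of a network and its Sobolev seminorm. The upper bound rests on a determination of the best balanced clustering of pure noise.

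## 1 Introduction

Let $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$ be a random dataset with inputs in $\mathbb R^d$ and noisy labels, and let $\mathcal F_k$ be the class of networks
$$f(x)=v_0+\sum_{j=1}^k v_j(w_j\cdot x-b_j)_+ \tag{1}$$
with unrestricted parameters. A width of order $n/d$ suffices to fit the data (Bubeck et al., 2020). We ask what it costs to fit them robustly.

Dohmatob (2021) proposed measuring robustness by the Sobolev seminorm, since a Lipschitz constant may be large because of a set that test points never visit. He studied this measure in the random features (RF) and neural tangent (NTK) regimes, and left fully-trained networks as an open problem. We solve that problem for the class (1). Here "fully-trained" means that every parameter may depend on the data, so our lower bounds apply to every training algorithm.

**Notation.** We write $L=\log d$ and $|\cdot|$ for the Euclidean norm. Limits are taken as $d\to\infty$, and w.h.p. means with probability tending to $1$. Constants $c,C>0$ may depend on fixed parameters, but not on $d$ or on the network. All $o(1)$ terms are uniform over the networks, subsets and label vectors under consideration. The empirical norm is $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$.

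### 1.1 Problem setup

**Generic dataset.** We use the model of Dohmatob (2021). The $x_i$ are iid from the uniform law $\tau_d$ on $\mathbb S^{d-1}$, and $y_i=w_0\cdot x_i+\xi_i$. Here $|w_0|\le1$, the $\xi_i\sim\mathcal N(0,\zeta^2)$ are iid and independent of the inputs, and $\zeta>0$ is fixed. The Bayes error is $\zeta^2$. For $\varepsilon\in[0,\zeta^2)$, a function $f$ *$\varepsilon$-memorizes* $\mathcal D_n$ if $\frac1n\sum_i(f(x_i)-y_i)^2\le\varepsilon$.

**Measure of robustness.** The Sobolev seminorm is defined by
$$\mathfrak S(f)^2=\int|(I-xx^\top)\nabla f(x)|^2\,d\tau_d(x).$$

**Learned activations.** Our lower bounds hold in the larger class $\mathcal G_k$ of functions $a_0+u\cdot x+\sum_{j\le k}\sigma_j(w_j\cdot x)$, where each $\sigma_j$ is any continuous piecewise-linear function with at most $L$ breakpoints.

### 1.2 Prior works

**Worst-case robustness.** Bubeck, Li and Nagaraj (2021) conjectured that two-layer memorizers have Lipschitz constant $\Omega(\sqrt{n/k})$. Up to logarithms, Bubeck and Sellke (2021) proved this for polynomially bounded weights, and Shmalo (2026) proved it for arbitrary weights and piecewise-linear activations. Since $\mathfrak S\le\mathrm{Lip}$, these results give no lower bound on $\mathfrak S$.

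**Average-case robustness.** Dohmatob (2021) gives lower bounds on $\mathfrak S$ of order $\sqrt n$ for RF and $\sqrt{n/k}$ for the finite-width NTK. Bombari, Kiyani and Mondelli (2023) study the gradient at a test point in the same two regimes.

**Memorizing with spikes.** Bubeck, Li and Nagaraj (2021, Theorem 1) interpolate with $k\ge Cn\log n/d$ neurons, each active on a small cap. Bubeck and Sellke (2021, §1.2) note that such constructions can make the mean squared gradient exponentially small, and ask which notions of smoothness trade off against size. To our knowledge, neither the necessity of the factor $\log n$ nor the optimal value of $\mathfrak S$ was known.

### 1.3 Summary of main contributions

- **An exact law.** Theorem 2 gives the exponent of the least Sobolev seminorm of an $\varepsilon$-memorizer for all $n\log d/d\lesssim k\ll n$.
- **A sharp phase transition.** Corollary 3 locates, with its constant, the width at which the optimum passes from polynomially large to polynomially small. It corresponds to $\Theta(n\log d)$ parameters. Fixed features need $\Omega(nd)$.
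- **The structure of robust memorizers.** A network with small seminorm is nearly constant on almost all the data outside the caps of its rarely active neurons (Proposition 6). Spikes are therefore the only way to memorize robustly with two layers.
- **Optimal clustering of noise.** Almost all the data can be split into clusters that each attain the first-moment bound (Theorem 8).

## 2 Preliminaries

### 2.1 Warmup: fixed features

The following elementary bound covers all linearized regimes and serves as our baseline.

**Proposition 1.** *Let $V$ be a $D$-dimensional space of Lipschitz functions, independent of $\mathcal D_n$, and fix $\varepsilon<\zeta^2$. Every $\varepsilon$-memorizer $f\in V$ satisfies $\mathfrak S(f)^2\ge\Omega_{\mathbb P}(nd/D)$.*

*Proof.* Let $\xi^\circ$ be the noise vector minus its empirical mean. A memorizer has $\langle\xi^\circ,f\rangle_n\ge\zeta(\zeta-\sqrt\varepsilon)-o_{\mathbb P}(1)$. If $(u_j)$ is an $L^2(\tau_d)$-orthonormal basis of $\{g-\mathbb Eg:g\in V\}$, then
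$$\langle\xi^\circ,f\rangle_n^2\le\operatorname{Var}(f)\sum_j\langle\xi^\circ,u_j\rangle_n^2 .$$
The sum has expectation at most $\zeta^2D/n$. Conclude with the Poincaré inequality $\mathfrak S(f)^2\ge(d-1)\operatorname{Var}(f)$. ∎

For the NTK, $D=O(kd)$, so a bounded seminorm requires $k\gtrsim n$.

### 2.2 The scaling regime and the exponent

**Condition 1.** $d\le n\le d^{O(1)}$, $k\gtrsim nL/d$, and $k=o(n)$.

Let $I(z)=\frac12(z-1-\log z)$. For fixed $p\in(0,1]$, define
$$\lambda=\frac{kd}{pn},\qquad H_p=\frac{\lambda z}{2},\qquad\text{where } z\ge1\text{ solves }\lambda I(z)=\log\frac nd. \tag{2}$$
By passing to subsequences, we assume in the proofs that
$$\log n/L\to\alpha\in[1,\infty),\qquad \lambda/(2L)\to\beta\in(0,\infty].$$
Let $z_\alpha(\beta)\ge1$ solve $I(z)=(\alpha-1)/(2\beta)$. For finite $\beta$, put $\kappa_\alpha(\beta)=\beta z_\alpha(\beta)$. This is the root $\kappa\ge\beta$ of
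$$\kappa-\beta-\beta\log(\kappa/\beta)=\alpha-1.$$
It increases continuously and strictly from $\alpha-1$ to $\infty$ as $\beta$ ranges over $(0,\infty)$. We have $H_p\sim\kappa_\alpha(\beta)L$ if $\beta<\infty$, and $H_p\sim\lambda/2$ if $\beta=\infty$.

The parameter $p$ is the fraction of labels that must be stored. The error left after fitting the largest fraction $p$ of the noise is
$$V(p)=\int_0^\infty 2s\,\big(\mathbb P(|\xi_1|>s)-p\big)_+\,ds.$$
This decreases strictly from $\zeta^2$ to $0$ on $[0,1]$. Let $p(\varepsilon)=V^{-1}(\varepsilon)$, so that $p(0)=1$.

## 3 Law of robustness for fully-trained networks

**Theorem 2 (Exact law of robustness).** *Assume Condition 1 and fix $\varepsilon\in[0,\zeta^2)$. Then*
$$\inf\big\{\mathfrak S(f)^2:\ f\in\mathcal F_k\ \ \varepsilon\text{-memorizes }\mathcal D_n\big\}=n\exp\big(-(1+o_{\mathbb P}(1))\,H_{p(\varepsilon)}\big).$$
*The same holds with $\mathcal G_k$ in place of $\mathcal F_k$.*

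For finite $\beta$ the right side is $d^{\alpha-\kappa_\alpha(\beta)+o_{\mathbb P}(1)}$. The exponent tends to $1$ as $\beta\to0$ and changes sign once. Since the infimum is monotone in $k$, we obtain the following.

**Corollary 3 (Phase transition).** *Let $d\le n=d^{\alpha+o(1)}$, let $\beta_\alpha\in(0,1]$ solve $\beta(1+\log(\alpha/\beta))=1$, and put*
$$k_\star=2\beta_\alpha\,p(\varepsilon)\,\frac{n\log d}{d}.$$
*For each $\eta>0$ there is $c>0$ such that the following hold w.h.p.*

- *If $k\le(1-\eta)k_\star$, every $\varepsilon$-memorizer in $\mathcal G_k$ has $\mathfrak S(f)\ge d^c$. If $k=o(k_\star)$, it has $\mathfrak S(f)\ge d^{1/2-o(1)}$.*
- *If $k\ge(1+\eta)k_\star$, some $\varepsilon$-memorizer in $\mathcal F_k$ has $\mathfrak S(f)\le d^{-c}$.*

For example, $\beta_1=1$, $\beta_2\approx0.373$ and $\beta_3\approx0.304$.

**Remark (No such law holds at depth three).** Take at most $d-3$ data points whose labels have the same sign. Choose $v$ with $v\cdot x_i=|y_i|$ on these points, and generic orthonormal $u_1,u_2,u_3$ orthogonal to them. For large $M$, the unit $(v\cdot x-M\sum_a|u_a\cdot x|)_+$ equals $|y_i|$ on these points and vanishes on the rest of the data. Its gradient is $O(M)$ and its support has measure $O(M^{-3})$. So $O(n/d)$ neurons in two hidden layers interpolate with arbitrarily small $\mathfrak S$. In particular, counting parameters cannot by itself prove Theorem 2.

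### 3.1 The lower bound

The lower bound makes no reference to the labels.

**Theorem 4.** *Assume Condition 1 and fix $p\in(0,1]$ and $\eta>0$. There is $c>0$ such that, w.h.p., every $f\in\mathcal G_k$ with $\mathfrak S(f)^2\le ne^{-(1+\eta)H_p}$ is within $1/L$ of some constant on at least $(1-p+c)n$ data points.*

The difficulty is that nearby neurons with huge output weights can almost cancel. The next result limits this cancellation. Using $t_+=t+(-t)_+$, write $f\in\mathcal G_k$ as
$$f(x)=a_0+\sqrt d\,u\cdot x+\sum_{j=1}^K a_j(\sqrt d\,w_j\cdot x-b_j)_+,\qquad |w_j|=1,\quad b_j\ge0, \tag{3}$$
with $K\le kL$ distinct hyperplanes. Up to sign, there are at most $k$ directions $w_j$. For $\theta=(w,b)$, put
$$|\theta-\theta'|=|w-w'|+|b-b'|,\qquad \operatorname{dist}(\theta,\theta')=\min(|\theta-\theta'|,|\theta+\theta'|).$$
Let $\delta_j$ be the minimum of $1/L$ and $\min_{i\ne j}\operatorname{dist}(\theta_i,\theta_j)$.

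**Theorem 5 (Output weights versus Sobolev seminorm).** *If $K\le d^{O(1)}$ and $T=O(\sqrt L)$, then for large $d$ every $f$ of the form (3) satisfies*
$$\sum_{j:\,b_j\le T}a_j^2\,e^{-b_j^2/2}\,\delta_j\le CL^{11}\,\frac{\mathfrak S(f)^2}{d}.$$

Shmalo (2026) bounds each output weight by the Lipschitz constant, using the jump of the gradient across its hyperplane. Theorem 5 is a square-summed $L^2$ counterpart, in the spirit of the inequality of Ingham (1936) for separated frequencies. It allows us to prune almost all neurons with $b_j\le T$ while barely changing the values on the data. This gives the following.

**Proposition 6 (Robust memorization is localized).** *Assume Condition 1 with $\beta<\infty$. Fix $\kappa>\alpha-1$ and $\eta>0$. W.h.p., every $f\in\mathcal G_k$ with $\mathfrak S(f)^2\le d^{\alpha-\kappa-\eta}$ is within $1/L$ of some constant on all but $o(n)$ of the data points at which no neuron with $b_j>\sqrt{2\kappa L}$ is active.*

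These three results are proved in Appendices B and C.

### 3.2 A matching upper bound

**Theorem 7.** *Assume Condition 1 and fix $p\in(0,1]$ and $\eta>0$. W.h.p., for every $y\in[-L,L]^n$ with at most $pn$ nonzero entries, there is $f\in\mathcal F_k$ with $f(x_i)=y_i$ for all $i$ and $\mathfrak S(f)^2\le ne^{-(1-\eta)H_p}$.*

Each neuron stores one cluster of points in a cap, as in Bubeck, Li and Nagaraj (2021). When $\alpha>1$ and $\beta<\infty$, arbitrary clusters give caps that are too large, and we need the tightest clusters the sample contains.

**Theorem 8 (Optimal clustering of noise).** *Let $d\le n=d^{\alpha+o(1)}$, $d/(2mL)\to\beta\in(0,\infty)$ and $z=z_\alpha(\beta)$, and fix $\eta>0$. W.h.p., every $P\subseteq[n]$ with $|P|\ge\eta n$ can be partitioned, apart from $o(n)$ points, into sets $S$ of size $m$ with*
$$\Big|\sum_{i\in S}x_i\Big|^2=(z+o(1))\,m.$$
*No set of size $m$ exceeds this value. The sums over any two disjoint sets attaining it make an angle $\pi/2+o(1)$.*

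That $z$ cannot be exceeded follows from the usual union bound for restricted isometry constants (see Blanchard, Cartis and Tanner, 2011). To attain it on all clusters at once, we use a conditional second moment for a planted mixture, a method used in related problems by Banks et al. (2018). We then amplify by concentration, following Frieze (1990). The proofs are in Appendices D and E.

### 3.3 Proof of Theorem 2

Put $p=p(\varepsilon)$. W.h.p., $\max_i|w_0\cdot x_i|=o(1)$ and $\max_i|y_i|\le L$.

Let $f$ be as in Theorem 4, with constant $a$. For every $a$ we have $\mathbb P(|\xi_1-a|>s)\ge\mathbb P(|\xi_1|>s)$. By Glivenko–Cantelli, the fraction of indices with $|f(x_i)-y_i|>s$ is therefore at least $\mathbb P(|\xi_1|>s)-(p-c)-o(1)$. Integrating against $2s\,ds$, the training error is at least $V(p-c)-o(1)>\varepsilon$. This proves the lower bound.

For $\varepsilon=0$, the upper bound is Theorem 7 with $p=1$. For $\varepsilon>0$, take $p'\in(p,1)$ and apply Theorem 7 to the vector that keeps the $\lfloor p'n\rfloor$ labels of largest magnitude. The training error tends to $V(p')<\varepsilon$. Now let $p'\downarrow p$ and $\eta\downarrow0$. ∎

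## 4 Conclusion

Two-layer ReLU networks need about $n$ parameters to memorize and about $nd$ to do so with a bounded Lipschitz constant. We have shown that interpolation with a bounded Sobolev seminorm needs $(2\beta_\alpha+o(1))\,n\log d$ parameters, and that this saving is unavailable to any model with fixed features.

**Limitations and future directions.**

1. *Precision.* We determine the exponent, not the lower-order factors. For $k=o(n\log d/d)$ we prove only a lower bound.
2. *Smooth activations.* Theorem 5 relies on kinks, and we do not know whether smooth activations obey the same law.
3. *Algorithms.* Theorem 8 is non-constructive. For $\alpha>1$ we do not know whether an efficient algorithm reaches $k_\star$.

## Appendix A. Geometry of the sample

We use the cap bound $\tau_d(w\cdot x\ge1)\le e^{-d/(2|w|^2)}$ (Ball, 1997). We also use the Chernoff bound $e^{-dI(t)}$ for $\mathbb P(\chi_d^2\ge td)$ when $t\ge1$, and for $\mathbb P(\chi_d^2\le td)$ when $t\le1$. Write $x_i=g_i/|g_i|$ with $g_i$ standard Gaussian. W.h.p., $|g_i|=(1+o(1))\sqrt d$ for all $i$. Let $G_S=(x_i\cdot x_j)_{i,j\in S}$.

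**Lemma A.1.** *Let $d/(2mL)\to\beta\in(0,\infty]$, and let $0<z^-\le1\le z$ be the roots of $I(\cdot)=(\alpha-1)/(2\beta)$. W.h.p., for all $|S|\le m$, the spectrum of $G_S$ lies in $[z^--o(1),z+o(1)]$.*

*Proof.* There are at most $(en/m)^m=e^{dI(z)+o(d)}$ sets of size $m$. For each, the unit sphere of $\mathbb R^S$ has a $1/L$-net of size at most $(3L)^m=e^{o(d)}$. For a unit vector $a$, $|\sum_{i\in S}a_ig_i|^2$ has law $\chi_d^2$. A union bound gives the claim on the nets. Passing to all unit vectors, and from $g_i/\sqrt d$ to $x_i$, changes the extreme singular values by $o(1)$. ∎

**Lemma A.2.** *Each of the following holds w.h.p., uniformly over unit vectors $w$.*

*(a) If $T^2\sim2\kappa_\alpha(\beta)L$ with $\beta\in(0,\infty)$, at most $(1+o(1))d/(2\beta L)$ data points have $\sqrt d\,|w\cdot x_i|\ge T$. If $L\ll T^2\ll d$, at most $(1+o(1))d/T^2$ do.*

*(b) For every $S\subseteq[n]$, $d\sum_{i\in S}(w\cdot x_i)^2\le C(d+|S|L)$.*

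*(c) Every halfspace of measure $\mu$ contains at most $C(n\mu+dL)$ data points.*

*Proof.* (a) Any $m$ such points have $\lambda_{\max}(G_S)\ge mT^2/d$. This contradicts Lemma A.1 for $m=\lceil d/(2\beta'L)\rceil$ with any fixed $\beta'<\beta$, because $\kappa_\alpha(\beta)/\beta'>z_\alpha(\beta')$. In the second case, take $m=\lceil(1+\eta)d/T^2\rceil$ with any fixed $\eta>0$.

(b) Split $S$ into blocks of size at most $d/L$ and apply Lemma A.1.

(c) This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), since halfspaces have VC dimension $d+1$. ∎

## Appendix B. Proof of Theorem 5

### B.1 Rescaling and basic estimates

In Appendices B and C we rescale the inputs to the sphere of radius $\sqrt d$. Let $X$ be uniform on it, and put $X_i=\sqrt d\,x_i$. Neurons become $\sigma_\theta(x)=(w\cdot x-b)_+$, with caps $\mathcal C_\theta=\{w\cdot x>b\}$. With $\nabla_{\mathbb S}$ the tangential gradient, put $\langle f,g\rangle=\mathbb E[\nabla_{\mathbb S}f\cdot\nabla_{\mathbb S}g]$. Then
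$$\|f\|^2=\mathfrak S(f)^2/d,\qquad\operatorname{Var}f\le2\|f\|^2.$$

The density of $w\cdot X$ is $\varphi(s)\propto(1-s^2/d)^{(d-3)/2}$. It is log-concave, $\varphi(s)\asymp e^{-s^2/2}$ for $|s|\le d^{1/4}$, and $|(\log\varphi)'(s)|\le C|s|$ for $|s|\le0.9\sqrt d$.

For $\theta=(w,b)$ and $\theta'=(w',b')$, put $\rho=w\cdot w'$ and $\nu=\sqrt{1-\rho^2}$. Conditionally on $w\cdot X=s$,
$$w'\cdot X=\rho s+\nu\,r(s)\,\omega,\qquad r(s)=\sqrt{1-s^2/d}. \tag{4}$$
Here $|\omega|\le\sqrt d$, and $\omega$ has a bounded density proportional to $(1-t^2/d)^{(d-4)/2}$, with $\mathbb P(|\omega|>t)\le2e^{-t^2/3}$. Comparing $\theta'$ with $\pm\theta$ according to the sign of $\rho$ gives, for every $s$,
$$\operatorname{dist}(\theta,\theta')\le\nu(2+|s|)+|b'-\rho s|+|s-b|. \tag{5}$$

**Lemma B.1.** *Let $-1\le b\le0.6\sqrt d$ and $|\theta-\theta'|\le1/(1+|b|)$. Then $\mathbb P(\mathcal C_\theta\cup\mathcal C_{\theta'})\le C\varphi(b)$, and $\mathbb E|\nabla\sigma_\theta-\nabla\sigma_{\theta'}|^q\le C\varphi(b)|\theta-\theta'|$ for $q=1,2$.*

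*Proof.* Log-concavity gives $\mathbb P(\mathcal C_\theta)\le C\varphi(b)$. It suffices to show that the symmetric difference of the caps has measure at most $C\varphi(b)|\theta-\theta'|$.

First rotate $w$ to $w'$, through an angle $t\le2|w-w'|$. The projection of $X$ on their plane has a uniform angle, and its length exceeds $|b|$ with probability $(1-b^2/d)^{(d-2)/2}\le C\varphi(b)$. So the rotation changes the cap by measure at most $Ct\varphi(b)$. Moving $b$ to $b'$ then changes it by at most $C\varphi(b)|b-b'|$. ∎

### B.2 A decomposition with polynomial loss

We first control unbounded weights crudely.

**Lemma B.2.** *Let $f$ be of the form (3) with $K\le d^{O(1)}$, and let $0<B\le\sqrt d/2$ satisfy $Ke^{-B^2/2}\le1/2$. Put $\ell_0=1/(Kd^2)$. After replacing some $\theta_j$ by $-\theta_j$, which changes only the affine part, the terms of $f$ can be regrouped as*
$$f=a_0+u\cdot x+\sum_{j\in J}c_j\psi_j+f_{\rm far},$$
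*with the following properties.*

1. *The neurons in $J$ have $|b_j|\le B+1$. The others have $b_j>B$ and make up $f_{\rm far}$.*
2. *Either $\psi_j=\sigma_{\theta_j}-\sigma_{\theta_{j'}}$ with $j'\in J$ and $\ell_j:=|\theta_j-\theta_{j'}|\le\ell_0$, or $\psi_j=\sigma_{\theta_j}$ and $\ell_j:=\ell_0$.*
3. *Each of $\varphi(B)\ell_jc_j^2$, $|u|^2$ and $\|f_{\rm far}\|^2$ is at most $d^C\|f\|^2$.*

*Proof.* Join neurons at distance at most $\ell_0$, and take a minimum spanning forest of this graph. Let $J$ be the union of the trees containing a neuron with $b_j\le B$, and root each at such a neuron. Choose the signs of the other $\theta_j$ so that $|\theta_j-\theta_{j'}|=\operatorname{dist}(\theta_j,\theta_{j'})$, where $j'$ is the parent of $j$. Each tree has diameter at most $d^{-2}$.

Let $A_j$ consist of $j$ and its descendants, and put $c_j=\sum_{i\in A_j}a_i$. This gives the decomposition and properties 1 and 2, with single neurons at the roots. By minimality, $A_j$ is at distance at least $\ell_j$ from all other neurons.

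*Step 1: vector sums.* Fix $j$ and write $A=A_j$, $\ell=\ell_j$ and $v=v_j=\sum_{i\in A}a_iw_i$. Let $(w,b)$ be the root of its tree. We claim that
$$\varphi(b)\,\ell\,|v|^2\le d^C\|f\|^2. \tag{6}$$
Let $(X,X')$ be a uniform orthogonal pair on the sphere, spanning a plane $\Pi$. With $N=\lceil K^2d^3/\ell\rceil$, put
$$Z_t=X\cos\frac{\pi t}{2N}+X'\sin\frac{\pi t}{2N},\qquad 0\le t\le N.$$
Each $Z_t$ is uniform, and consecutive points are within $\Delta=2\sqrt d/N\le\ell/4$.

With probability at least $c\varphi(b)/d$, we have $w\cdot X\le-1$ and $w\cdot X'\in[b+1/d,b+2/d]$. Then all neurons of $A$ are inactive at $Z_0$ and active at $Z_N$. We discard two bad events.

The first is that the projection of $v$ on $\Pi$ has squared length above $|v|^2/2$. Its probability is at most $2^{-(d-2)/2}=o(\varphi(b)/d)$, since $\varphi(b)\ge c(3/4)^{d/2}$.

The second is that some $i\in A$ and $i^*\notin A$ both change state at the same step $t$. Then $Z_t$ is within $\Delta$ of both hyperplanes. For $i$ this has probability at most $C\Delta\varphi(b)$. Condition on $w_i\cdot Z_t=s$ and apply (4) to $w_{i^*}$. If the condition for $i^*$ can hold, (5) gives $\ell\le2\Delta+2\nu\sqrt d$, so $\nu\ge\ell/(4\sqrt d)$. Its conditional probability is then at most $C\Delta\sqrt d/\ell$. Summing over $i$, $i^*$ and $t$ gives
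$$CK^2N\Delta^2\sqrt d\,\varphi(b)/\ell\le Cd^{-3/2}\varphi(b).$$

What remains has probability at least $c\varphi(b)/d$. On it, the increments $\nabla f(Z_{t+1})-\nabla f(Z_t)$, over the at most $2K$ steps at which a neuron of $A$ changes state, sum to $v$. The space $\Pi^\perp$ is tangent to the sphere at every $Z_t$. Projecting on it and using Cauchy–Schwarz,
$$|v|^2/2\le8K\sum_{t=0}^N|\nabla_{\mathbb S}f(Z_t)|^2.$$
Taking expectations proves (6).

*Step 2: scalar sums.* We have $v_j=c_jw_j+\sum_{i\in A_j\setminus\{j\}}c_i(w_i-w_{i'})$. Let $M$ be the maximum of $\sqrt{\ell_j}|c_j|$ over one tree. Then $M\le\max_j\sqrt{\ell_j}|v_j|+K\ell_0M$. So (6) gives $\varphi(b)\ell_jc_j^2\le d^C\|f\|^2$, and $\varphi(b)\ge\varphi(B)$. By Lemma B.1 we also get $\|\sum_jc_j\psi_j\|\le d^C\|f\|$.

*Step 3: the remaining terms.* The caps of $f_{\rm far}$ have total measure at most $1/2$. Outside them, $f-\sum_jc_j\psi_j$ has Euclidean gradient $u$. The tangential part of $u$ has squared length at least $|u|^2/2$ except on a set of measure $o(1)$. Hence $|u|\le d^C\|f\|$. The bound on $f_{\rm far}$ follows from the triangle inequality. ∎

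### B.3 Test functions that detect one neuron

Let $R=\lceil L^3\rceil$ and $\gamma=e^{-L^3}$. For a neuron with $0\le b_j\le T$, put $h_j=\delta_j/L^8$ and $\mathcal I_j=[b_j-Rh_j,b_j+Rh_j]$. Divide $\mathcal I_j$ into $2R$ intervals of length $h_j$, numbered from $0$. Let $\chi_j$ equal $(-1)^i\binom{2R-1}{i}/\binom{2R-1}{R}$ on the $i$th interval and $0$ outside $\mathcal I_j$.

Then $|\chi_j|\le1$. By finite differences, $\chi_j$ is orthogonal to all polynomials of degree at most $2R-2$. Also $|\int_{b_j}^\infty\chi_j|=h_jR/(2R-1)$. Define
$$e_j(x)=\int_{-\infty}^{w_j\cdot x}\chi_j(s)\,ds.$$

**Lemma B.3.**

*(a) $\|e_j\|^2\le CR\,\varphi(b_j)h_j$ and $|\langle e_j,\sigma_{\theta_j}\rangle|\ge\varphi(b_j)h_j/4$.*

*(b) $|\langle e_j,u\cdot x\rangle|\le\gamma h_j|u|$ for every $u$. If $\theta=(w,b)$ has $|b|\le L+1$ and $\operatorname{dist}(\theta,\theta_j)\ge\delta_j/2$, then $|\langle e_j,\sigma_\theta\rangle|\le\gamma h_j$.*

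*Proof.* (a) The first bound is immediate. For the second, $\langle e_j,\sigma_{\theta_j}\rangle=\int_{b_j}^\infty\chi_j\varphi r^2$. The weight $\varphi r^2$ varies on $\mathcal I_j$ by a factor $1+O(LRh_j)$. Freezing it at $b_j$ causes an error $O(LR^2h_j^2\varphi(b_j))=o(\varphi(b_j)h_j)$.

(b) Condition on $w_j\cdot X=s$ and use (4), with $\rho=w\cdot w_j$. This gives $\langle e_j,\sigma_\theta\rangle=\int\chi_jF$, where
$$F(s)=\varphi(s)\Big[\rho\,r(s)^2Q_0(t(s))-\frac{s\nu r(s)}{d}Q_1(t(s))\Big],\qquad t(s)=\frac{b-\rho s}{\nu r(s)},$$
and $Q_i(t)=\mathbb E[\omega^i\mathbf 1_{\omega>t}]$. We show that on $\mathcal I_j$, $F$ is within $Ce^{-L^4/4}$ of a function that is holomorphic and bounded by $C$ on a disc of radius $\delta_j/(16L^2)$ centered in $\mathcal I_j$.

Suppose first that $|b-\rho s|>L^2\nu r(s)$ throughout $\mathcal I_j$. Then $t(s)$, which is infinite if $\nu=0$, has constant sign and modulus above $L^2$. By the tail bound for $\omega$, one of the functions $0$ and $\rho\varphi r^2$ will do.

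Otherwise $|b-\rho s_0|\le L^2\nu r(s_0)$ for some $s_0\in\mathcal I_j$. By (5), $\delta_j/2\le2L^2\nu+\delta_j/4$, so $\nu\ge\delta_j/(8L^2)$. On the complex disc $|s-s_0|\le\nu/2$ we have $|t'(s)|\le2/\nu$. So $t(s)$ stays in the rectangle $|\operatorname{Re}t|\le L^2+1$, $|\operatorname{Im}t|\le1$. On this rectangle
$$|1-t^2/d|^{d/2}=(1+o(1))e^{-\operatorname{Re}(t^2)/2},$$
so $Q_0$, $Q_1$, $\varphi$ and $r$ are holomorphic and bounded there. Hence $F$ itself will do.

The length of $\mathcal I_j$ is $O(L^{-3})$ times the radius of the disc. By Cauchy's estimates, $F$ is within $e^{-2L^3}$ of a polynomial of degree $2R-2$ on $\mathcal I_j$. So $|\int\chi_jF|\le2Rh_je^{-2L^3}\le\gamma h_j$. The same argument applies to $\langle e_j,u\cdot x\rangle=(u\cdot w_j)\int\chi_j\varphi r^2$. ∎

### B.4 Completion of the proof

Fix $j$ with $b_j\le T$ and put $D_j=\langle e_j,\sigma_{\theta_j}\rangle$. Apply Lemma B.2 with $B=L$, and let $\Gamma(\theta)=\langle e_j,\sigma_\theta\rangle-D_j\mathbf 1_{\theta=\pm\theta_j}$. Then
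$$\langle e_j,f\rangle-a_jD_j=\langle e_j,u\cdot x\rangle+\sum_{i\in J}c_i\Gamma_i+\langle e_j,f_{\rm far}\rangle,$$
where $\Gamma_i=\Gamma(\theta_i)-\Gamma(\theta_{i'})$, or $\Gamma_i=\Gamma(\theta_i)$ at a root.

By Lemma B.3(b), $|\Gamma(\theta_i)|\le\gamma h_j$ for all $i\in J$. For $i=j$ this holds because $\sigma_{-\theta_j}-\sigma_{\theta_j}$ is affine with unit slope. We deduce that
$$|\Gamma_i|\le C\sqrt{\gamma h_j\ell_i}.$$
At a root, this follows from $\gamma\le\ell_0$. On an edge containing $j$, it follows from $\ell_i\ge h_j$. On any other edge, Lemma B.1 also gives $|\Gamma_i|\le C\ell_i$, and we take the geometric mean of the two bounds.

By (4), given $w_j\cdot X\in\mathcal I_j$, some neuron of $f_{\rm far}$ is active with probability at most $2Ke^{-(L-T-1)^2/3}\le e^{-L^2/4}$. Hence $|\langle e_j,f_{\rm far}\rangle|\le(CRh_je^{-L^2/4})^{1/2}\|f_{\rm far}\|$. Together with property 3 of Lemma B.2, these estimates give
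$$|\langle e_j,f\rangle-a_jD_j|\le e^{-L^2/9}\sqrt{h_j}\,\|f\|.$$
Put $\bar e_j=e_j/\sqrt{\varphi(b_j)h_j}$. Since $\varphi(b_j)\ge d^{-C}$, Lemma B.3(a) yields
$$|a_j|\sqrt{\varphi(b_j)h_j}\le4|\langle\bar e_j,f\rangle|+\|f\|/K. \tag{7}$$

Finally, let $i\ne j$ with $b_i\le T$ and $h_j\le h_i$. The function $e_i$ is a combination of neurons $(w_i,b)$ with $b\in\mathcal I_i$, whose coefficients have total absolute value at most $6R$. All these neurons are at distance at least $\delta_j/2$ from $\theta_j$. So $|\langle e_i,e_j\rangle|\le6R\gamma h_j$, and $|\langle\bar e_i,\bar e_j\rangle|\le d^C\gamma$.

The Gram matrix of the $\bar e_j$ therefore has norm at most $CR$, and $\sum_j\langle\bar e_j,f\rangle^2\le CR\|f\|^2$. Square (7), sum over $j$, and recall that $\delta_j=L^8h_j$. ∎

## Appendix C. Proof of the lower bound

### C.1 Proof of Proposition 6

We prune by repeated random signing, a technique from the approximation of zonoids (Talagrand, 1990; Matoušek, 1996). Work on the event of Lemma A.2(b,c). Put $T=\sqrt{2\kappa L}$. Call a neuron *wide* if $b_j\le T$ and *narrow* otherwise. Let
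$$M=1+\frac{d}{n\varphi(T)}=d^{\kappa+1-\alpha+o(1)}.$$
The hypothesis gives $M\|f\|^2\le d^{-\eta+o(1)}$.

*Cost of one merge.* Let $j$ be wide. If $\delta_j<1/L$, its *partner* is a nearest neuron $j'$, and we set $\psi_j=\sigma_{\theta_j}-\sigma_{\pm\theta_{j'}}$, with the sign that realizes the distance. Otherwise set $\psi_j=\sigma_{\theta_j}$. By Lemma B.1,
$$\|\psi_j\|^2\le CL\,\varphi(b_j)\delta_j.$$
By Lemmas B.1 and A.2(c), $\psi_j$ is nonzero on at most $C(n\varphi(b_j)+dL)$ data points. Moreover $|\psi_j(x)|\le|v\cdot x|+t$ for some $v$ and $t\ge0$ with $|v|^2+t^2\le L\delta_j$. Lemma A.2(b) then gives
$$\|\psi_j\|_n^2\le CL^3\delta_j\big(\varphi(b_j)+d/n\big)\le CL^3M\,\varphi(b_j)\delta_j.$$

*One round of pruning.* There is a set $J$ containing at least a quarter of the wide neurons and none of the partners of its members. To see this, mark each neuron independently with probability $1/2$, and keep the marked wide neurons that have no marked partner.

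For independent uniform signs $s_j$, put $f'=f+\sum_{j\in J}s_ja_j\psi_j$. This network uses no new hyperplane, and neuron $j\in J$ disappears when $s_j=-1$. With probability at least $1/2$, at least half of $J$ disappears. By Theorem 5,
$$\mathbb E\|f'\|^2\le CL^{12}\|f\|^2,\qquad \mathbb E\|f'-f\|_n^2\le CL^{14}M\|f\|^2.$$
By Markov's inequality, some choice of signs removes an eighth of the wide neurons and has $\|f'\|^2\le L^{15}\|f\|^2$ and $\|f'-f\|_n^2\le L^{15}M\|f\|^2$.

*Iteration.* Initially $K\le CnL^2/d$. After $O(\log L)$ rounds we reach a network $g$ with at most $n/(dL^3)$ wide neurons. Since $L^{O(\log L)}=d^{o(1)}$,
$$\|g\|^2+\|g-f\|_n^2\le d^{-\eta/2}.$$
Let $U$ be the union of the narrow caps of $f$. Its measure is at most $Kd^{-\kappa}=o(1)$. Let $g_0$ be $g$ without its narrow neurons, so that $g_0=g$ outside $U$. It remains to find $a$ with $|g_0(X_i)-a|\le1/(2L)$ for all but $o(n)$ indices.

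If $n<dL^3$, then $g_0=a+u\cdot x$ is affine. As in Step 3 of Lemma B.2, $|u|\le C\|g\|$. Lemma A.2(b) gives $\|g_0-a\|_n^2\le CL|u|^2$, which suffices.

If $n\ge dL^3$, take $a=\mathbb Eg$. By the Poincaré inequality, the set $\{|g_0-a|>1/(2L)\}$ has measure $o(1)$. Two-layer ReLU networks with $W$ parameters have VC dimension $O(W\log W)$ (Bartlett et al., 2019), and here $W=O(n/L^3)$. These sets thus belong to a fixed class of VC dimension $o(n)$. By uniform convergence, w.h.p. each of them contains $o(n)$ data points. ∎

### C.2 Proof of Theorem 4

Suppose $\beta<\infty$. Choose $\beta'>\beta$ with $\kappa:=\kappa_\alpha(\beta')<(1+\eta)\kappa_\alpha(\beta)$. Proposition 6 applies with this $\kappa$. There are at most $k$ directions up to sign, so by Lemma A.2(a) the narrow caps contain at most
$$(1+o(1))\frac{kd}{2\beta'L}=\Big(\frac{\beta}{\beta'}+o(1)\Big)pn$$
data points. This proves the claim.

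Suppose $\beta=\infty$, so that $L\ll\lambda\ll d$. Apply Lemma B.2 with $B^2=(1+\eta/2)\lambda$. Since $\varphi(B)=e^{-(1+o(1))B^2/2}$, the hypothesis gives $\ell_jc_j^2+|u|^2\le e^{-\eta\lambda/5}$. Also $|\psi_j|\le d^C\ell_j$ on the sphere. So $|f-a_0|\le1/L$ everywhere outside the caps with $b_j>B$. By Lemma A.2(a), these caps contain at most $(1+o(1))kd/B^2=(1+o(1))pn/(1+\eta/2)$ data points. ∎

## Appendix D. Proof of Theorem 8

For $|S|=m$, put $g_S=m^{-1/2}\sum_{i\in S}g_i$. By Lemma A.1, no set exceeds $(z+o(1))m$, and $g_S/\sqrt d$ is within $o(1)$ of $m^{-1/2}\sum_{i\in S}x_i$ for every $S$. We may therefore work with the $g_S$.

**Angles.** For disjoint $S$ and $S'$, the vectors $g_S$ and $g_{S'}$ are independent standard Gaussians, and their angle is independent of their norms. Fix $t>0$. The probability that both have squared norm at least $(z-o(1))d$ and that their cosine exceeds $t$ in absolute value is at most $e^{-2dI(z)-dt^2/2+o(d)}$. There are at most $e^{2dI(z)+o(d)}$ pairs. This proves the claim about angles.

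**Reduction to an expectation.** If $\alpha=1$, then $z^-=z=1$ and any partition works. Assume $\alpha>1$. Take $N=qm$ of the points, where $\eta n/2\le N\le n$. Let
$$F=\max_\pi\Big(\sum_{a=1}^q|g_{S_a}|^2\Big)^{1/2},$$
where $\pi=(S_1,\dots,S_q)$ ranges over ordered partitions into sets of size $m$. We will show that
$$\mathbb EF\ge(\sqrt z-o(1))\sqrt{qd}. \tag{8}$$

The function $F$ is $1$-Lipschitz, and $qd\ge cnL$. So Gaussian concentration and a union bound over the $2^n$ subsets give $F^2\ge(z-o(1))qd$ for all of them at once. Every term is at most $(z+o(1))d$, so all but $o(q)$ terms equal $(z+o(1))d$. This is the theorem.

**The planted model.** Fix $u\in(1,z)$ and a small $t>0$. Below, $C$ does not depend on $t$. Under $Q_\pi$, let $g_i=W_a+g_i'$ for $i\in S_a$, where the vectors $W_a\sim\mathcal N(0,\frac{u-1}{m}I_d)$ and $g_i'\sim\mathcal N(0,I_d)$ are independent. This multiplies the variance of each $g_{S_a}$ by $u$ and leaves the orthogonal directions unchanged. Hence
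$$\Lambda_\pi:=\frac{dQ_\pi}{d\mathbb P}=\prod_a u^{-d/2}\exp\Big(\frac{u-1}{2u}|g_{S_a}|^2\Big).$$
Let $Q$ and $\Lambda=dQ/d\mathbb P$ be the averages over $\pi$. We bound $\Lambda$ under $Q$. By symmetry we may work under one fixed $Q_\pi$.

Let $\mathcal E$ be the event on which the following two statements hold.

1. $|\sum_an_aW_a|^2\le C(d/m)\sum_an_a^2$ for all $(n_a)$ with at most $m$ nonzero entries.
2. If $B$ lies in a union of at most $1/t$ clusters of $\pi$ and $|B|=sm\le m$, then $|\sum_{i\in B}g_i|^2\le(1+t)\,md\,s\,u_s$, where $u_s=1+s(u-1)$.

The first holds w.h.p. by the proof of Lemma A.1. In the second, each coordinate of the sum has variance at most $msu_s$, and there are at most $(q2^m)^{1/t}=e^{o(d)}$ sets $B$. Thus $Q_\pi(\mathcal E)\to1$.

**Comparison with a second partition.** Given $\pi'=(S_1',\dots,S_q')$, call a cell $S_a\cap S_j'$ *heavy* if it has at least $tm$ points. Let $B_j$ be the union of the heavy cells in $S_j'$. Put $s_j=|B_j|/m$ and $h(\pi')=\sum_j|B_j|$.

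Write $g_{S_j'}=A_j+N_j$, where $N_j=m^{-1/2}\sum_{i\in S_j'\setminus B_j}g_i'$. The vectors $N_j\sim\mathcal N(0,(1-s_j)I_d)$ are independent of each other and of all the $A_j$. The vector $A_j$ is the sum of $m^{-1/2}\sum_{i\in B_j}g_i$ and a term $m^{-1/2}\sum_an_aW_a$, where the $n_a$ are the sizes of the light cells and $\sum_an_a^2\le tm^2$. So on $\mathcal E$,
$$|A_j|^2\le d\,(s_ju_{s_j}+C\sqrt t). \tag{9}$$
Writing $s=s_j$, a Gaussian integral gives
$$\mathbb E_{N_j}\,u^{-d/2}\exp\Big(\frac{u-1}{2u}|A_j+N_j|^2\Big)=u_s^{-d/2}\exp\Big(\frac{u-1}{2u_s}|A_j|^2\Big).$$
Under (9) this is at most $\exp(dI(u_s)+C\sqrt t\,d)$. By convexity, $I(u_s)\le sI(u)$.

Both $(d/m)I(z)$ and $\log q$ equal $(\alpha-1+o(1))L$, so $(d/m)I(u)\le\log q$ for large $d$. Bound $\mathbf 1_{\mathcal E}$ by the indicator that (9) holds for all $j$, and integrate out the $N_j$. This gives
$$\mathbb E_{Q_\pi}[\mathbf 1_{\mathcal E}\Lambda_{\pi'}]\le q^{h(\pi')}e^{C\sqrt t\,qd}. \tag{10}$$

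**Counting.** There are $N!/(m!)^q\ge(q/e)^N$ partitions. One with $h(\pi')=h$ is determined by the following data:

- the set of points in heavy cells;
- for each $S_a$, a list of $\lfloor1/t\rfloor$ indices containing those of its heavy cells;
- for each point in a heavy cell, a position in the relevant list;
- for each other point, its index in $[q]$.

So there are at most $2^Nq^{q/t}t^{-N}q^{N-h}$ of them. The average of $q^{h(\pi')}$ is therefore at most $(N+1)(2e/t)^Nq^{q/t}=e^{o(qd)}$.

**Return to the null model.** By (10) and Markov's inequality, $\Lambda\le e^{2C\sqrt t\,qd}$ with $Q$-probability tending to $1$. Under $Q$, the planted partition also gives $F^2\ge(u-t)qd$ w.h.p. Changing measure,
$$\mathbb P\big(F^2\ge(u-t)qd\big)\ge\tfrac12e^{-2C\sqrt t\,qd}.$$
Since $\mathbb P(F\ge\mathbb EF+x)\le e^{-x^2/2}$, this forces $\mathbb EF\ge(\sqrt{u-t}-C't^{1/4})\sqrt{qd}$. Letting $t\downarrow0$ and then $u\uparrow z$ proves (8). ∎

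## Appendix E. Proof of Theorem 7

### E.1 Isolating a small set

The next lemma is the dual certificate construction of Candès and Tao (2005).

**Lemma E.1.** *Suppose that all $G_S$ with $|S|\le3s$ have spectrum in $[1-\vartheta,1+\vartheta]$, where $\vartheta\le1/8$. For every $|S|\le s$ and $t\in[1,2]^S$, there is $w$ with $w\cdot x_i=t_i$ on $S$, $|w\cdot x_i|<1$ off $S$, and $|w|\le(1+4\vartheta)|t|$.*

*Proof.* On a set of size at most $2s$, the minimum-norm interpolant of a target $t'$ has norm at most $|t'|/\sqrt{1-\vartheta}$. Its values on any disjoint set of size at most $s$ have norm at most $2\vartheta|t'|$.

Let $w^{(0)}$ interpolate $t$ on $S$, and put $A_0=\emptyset$. Recursively, let $A_{r+1}$ index the $s$ largest values $|w^{(r)}\cdot x_i|$ outside $S\cup A_r$. Let $w^{(r+1)}$ interpolate $0$ on $S$ and $-w^{(r)}\cdot x_i$ on $A_{r+1}$. The $r$th target has norm at most $(2\vartheta)^r|t|$.

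Put $w=\sum_rw^{(r)}$. Off $S$, the terms that do not cancel in pairs contribute at most $\sum_{r\ge0}(2\vartheta)^{r+1}|t|/\sqrt s\le2/3$. The norm bound follows by summing a geometric series. ∎

Suppose that values $y_i$, $i\in S$, share a sign and satisfy $|y_i|\le A$. With $t_i=1+|y_i|/A$, the neuron $\pm A(w\cdot x-1)_+$ fits them and vanishes on all other data points. By the cap bound, its seminorm is at most
$$A\,|w|\,e^{-d/(4|w|^2)}. \tag{11}$$

### E.2 The case $\beta=\infty$

Split the support of $y$ into at most $k$ groups of constant sign, each of size at most $s=\lceil pn/(k-2)\rceil\sim d/\lambda$. Lemma A.1 allows $\vartheta=o(1)$. With $A=L^2$ we get $|w|^2\le(1+o(1))s$. Summing (11) over the groups gives $\mathfrak S(f)^2\le e^{-(1-o(1))\lambda/2}$, since $\lambda\gg L$.

### E.3 The case $\beta<\infty$

Choose $\beta'<\beta$ with $\kappa:=\kappa_\alpha(\beta')>(1-\eta)\kappa_\alpha(\beta)$. Put $m=\lfloor d/(2\beta'L)\rfloor$ and $z=z_\alpha(\beta')$. Let $\eta'>0$ be a small constant, chosen at the end.

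**Main neurons.** Apply Theorem 8 to the positive and to the negative entries of $y$, ignoring a class with fewer than $\eta'n$ points. This gives at most $pn/m=(\beta'/\beta+o(1))k$ clusters.

For each cluster $S$, let $w_S$ be the minimum-norm solution of $w_S\cdot x_i=t_i:=1+|y_i|/L^2$ on $S$. Let $f_1$ be the sum of the neurons $\pm L^2(w_S\cdot x-1)_+$, each with the sign of its cluster.

The spectral measure of $G_S$ at the vector $\mathbf 1/\sqrt m$ has mean $z+o(1)$ and is supported in $[c,z+o(1)]$. So it concentrates at $z$, and
$$|w_S|^2=t^\top G_S^{-1}t=(1+o(1))\,m/z.$$
Since $w_S\cdot\sum_{i\in S}x_i=(1+o(1))m$, the vector $w_S$ makes an angle $o(1)$ with $\sum_{i\in S}x_i$. By Theorem 8, distinct $w_S$ are therefore nearly orthogonal.

By the cap bound, each cap $\{w_S\cdot x\ge1\}$ has measure at most $d^{-\kappa+o(1)}$. The intersection of two caps lies in $\{(w_S+w_{S'})\cdot x\ge2\}$, which has measure at most $d^{-2\kappa+o(1)}$. Using $k=d^{\alpha-1+o(1)}$ and $\kappa>\alpha-1$,
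$$\mathfrak S(f_1)^2\le d^{1+o(1)}\big(kd^{-\kappa}+k^2d^{-2\kappa}\big)=d^{\alpha-\kappa+o(1)}.$$

**Correcting the remaining points.** By Lemma A.2(a), each cap contains at most $(1+o(1))m$ data points, so only $o(m)$ of them lie outside its own cluster. Thus $f_1(x_i)=y_i$ for all but $(2\eta'+o(1))n$ indices. The residuals are at most $A=d^{\alpha+1}$ in absolute value.

Split the points with nonzero residual, by sign, into groups of size at most $s=\lfloor d/(C_0L)\rfloor$, and fit each group with one neuron from Lemma E.1. For $C_0$ large, Lemma A.1 allows $\vartheta=1/8$, so $|w|\le3\sqrt s$. By (11), these neurons have total seminorm at most $d^{-\kappa}$ once $C_0$ is large enough in terms of $\alpha$ and $\kappa$.

Their number is at most $(2\eta'+o(1))n/s+2=(\eta'C_0/(\beta p)+o(1))k$. Choose $\eta'$ with $\eta'C_0/(\beta p)<1-\beta'/\beta$. The resulting network has at most $k$ neurons, fits $y$ exactly, and satisfies
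$$\mathfrak S(f)^2\le d^{\alpha-\kappa+o(1)}\le ne^{-(1-\eta)H_p}.\qquad∎$$
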